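# Borell-type inequalities for suprema of totally skewed stable processes and of set-indexed sums with heavy tails on the left

Claude

*Autonomous unpublished manuscript*

*Inégalités de type Borell pour les suprema de processus stables totalement asymétriques et de sommes indexées par des ensembles, à queues lourdes à gauche*

**Abstract.** Above any of its quantiles, the supremum of a Gaussian process deviates no more than a single Gaussian variable. We prove inequalities of this kind for processes without positive jumps. For $p$-stable processes totally skewed to the left, $1<p<2$, and for set-indexed self-decomposable pure-jump noises, the comparison holds at every level, with no loss for integrated tails and with a factor $e$ for tails. For set-indexed noises of Thorin type with Thorin mass above 1, we remove the factor $e$ below an explicit tail level, which gives an exact, dimension-free isoperimetric inequality. This level exceeds $0.06$ for stable noise, is bounded below uniformly in $m\ge2$ for sums of at most $m$ Pareto variables, and equals 1 for exponential variables.

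**Résumé.** Nous comparons, à partir d'un quantile quelconque, le supremum d'un processus sans sauts positifs à une seule variable. Pour les processus $p$-stables totalement asymétriques, $1<p<2$, et pour les bruits autodécomposables à sauts purs indexés par des ensembles, la comparaison est exacte pour les queues intégrées et vaut à un facteur $e$ près pour les queues. Pour les bruits de type Thorin de masse supérieure à 1, indexés par des ensembles, ce facteur disparaît sous un niveau explicite.

## 1. Introduction

Let $1<p<2$, and let $\eta_1,\eta_2,\dots$ be independent and Pareto on the left, that is, $\mathbb P(\eta_i\le -y)=(c/y)^p\wedge1$ for $y>0$. Let $\mathcal C$ be a family of subsets of $\{1,\dots,N\}$ with at most $m$ elements each, and let $(b_C)$ be real numbers. Set
$$Z:=\max_{C\in\mathcal C}\Big(\sum_{i\in C}\eta_i+b_C\Big),\qquad S:=\eta_1+\dots+\eta_m. \tag{1.1}$$
Thus $Z$ is the supremum of a multiplier empirical process indexed by sets, with a fixed design and an arbitrary centering. We ask whether
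$$\mathbb P(Z>z)\le\mathbb P(S>a)\quad\Longrightarrow\quad\mathbb P(Z>z+r)\le\mathbb P(S>a+r)\ \text{ for all }r\ge0. \tag{1.2}$$
We ask the same for the totally skewed stable processes that arise as limits of Pareto sums with nonnegative coefficients. A single sum gives equality, so (1.2) cannot be improved.

For Gaussian processes, (1.2) follows from the isoperimetric theorem of Borell [4] and Sudakov and Tsirel'son [17]. It is the model for the concentration theory of empirical processes. For other laws, the usual substitutes bound a Laplace transform or involve unspecified constants. This is the case of Talagrand's inequality [18] for the exponential law. Bobkov's exact result [2] for that law concerns uniform enlargements of monotone sets and does not give (1.2).

With infinite variance, Houdré and Marchal [8] obtained polynomial bounds for Lipschitz functions of stable vectors. Marchina [11] showed that empirical processes with Pareto-dominated left tails, if bounded above, have deviation bounds with the stable exponent $p/(p-1)$, and pointed out that their optimality is hard to assess. A recent one-sided McDiarmid inequality allowing infinite variance is in [7]. Entropy and martingale methods [20, 9, 10] give sharp comparisons of exponential or convex moments, centered at the mean. To our knowledge, no comparison from a quantile such as (1.2), or its integrated form, has been proved for stable, Pareto or exponential variables.

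Our approach is a maximum principle for the deficit in the inequality, viewed as a function of the offsets $b_C$. This idea comes from the semigroup proofs of Gaussian inequalities by Bakry and Ledoux [1] and Borell [5]. Those proofs use the chain rule, which fails for jumps. We replace it by estimates (3.7) and (3.15), which have no sign for a fixed jump size but have the right sign once summed over all sizes.

## 2. Results

We write $x_+:=\max(x,0)$, $x_-:=(-x)_+$ and $\mathbb N:=\{0,1,\dots\}$. Given a reference variable $S$, we put
$$G(a):=\mathbb P(S>a),\qquad H(a):=\mathbb E[(S-a)_+].$$
When $S$ is infinitely divisible, $\xi$ denotes the associated noise on a measure space $(\mathcal X,\mu)$. It is additive and independent on disjoint sets, and the law of $\xi(A)$ is the $\mu(A)$-th convolution power of the law of $S$.

**Theorem 2.1.** *Let $1<p<2$, and let $S$ be the stable variable with $\mathbb E[e^{\lambda S}]=e^{\lambda^p}$ for $\lambda\ge0$. Let $\mathcal F$ be a countable class of nonnegative functions with $\int f^p\,d\mu\le1$, let $(b_f)$ be reals, and set $Z:=\sup_{f\in\mathcal F}(\int f\,d\xi+b_f)$. If $\mathbb P(Z>z)\le G(a)$, then for all $r\ge0$,*
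$$\mathbb E[(Z-z-r)_+]\le\mathbb E[(S-a-r)_+], \tag{a}$$
$$\mathbb P(Z>z+r)\le e\,\mathbb P(S>a+r). \tag{b}$$

Inequality (a) is an equality for one function of norm 1 and matching quantiles. It says that $Z$ is smaller than $S$ in the excess wealth order [15]. Taking medians in (b) gives
$$\mathbb P(Z>\operatorname{Med}Z+r)\le e\,\mathbb P(S>\operatorname{Med}S+r).$$
The Chernoff bound for $G(r)$ is $\exp(-(p-1)(r/p)^{p/(p-1)})$, which has the form obtained in [11]. It exceeds $G(r)$ by a factor of order $r^{p/(2p-2)}$ [13, §1.2], and (b) does not lose this factor.

For classes of sets, we can treat more general laws and remove the factor $e$.

**Assumption 2.1.** The variable $S$ is infinitely divisible, with no Gaussian part and no positive jumps. The Lévy measure of $-S$ has density $\kappa(y)/y$ on $]0,\infty[$, where $\kappa\not\equiv0$ is nonincreasing.

**Assumption 2.2.** Moreover, $\kappa(y)=\int e^{-xy}\,dU(x)$, where $U$ is nondecreasing and right-continuous on $[0,\infty[$, $U(0)=0$, and $U(x)\ge1$ for some $x$.

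The first assumption means that $S$ is self-decomposable. The representation in the second defines Thorin's class [3], and $U(\infty)$ is the Thorin mass. Under Assumption 2.2, put
$$\theta:=\inf\{x:U(x)\ge1\},\qquad\Lambda:=\int_0^\theta\frac{U(x)}x\,dx,\qquad\kappa^\circ(y):=\int e^{-(x\vee\theta)y}\,dU(x),$$
and $y_0:=\inf\{y>0:\kappa^\circ(y)\le1\}$. Define
$$\varepsilon_0:=1\ \text{ if }\Lambda=0,\qquad\varepsilon_0:=e^{-1-\Lambda}\,\frac{\theta y_0}{1+\theta y_0}\ \text{ otherwise}. \tag{2.1}$$
This number is positive whenever $U(\infty)>1$.

**Theorem 2.2.** *Let $\mathcal C$ be a countable class of sets with $\mu(C)\le1$, let $(b_C)$ be reals, and set $Z:=\sup_{C\in\mathcal C}(\xi(C)+b_C)$. Suppose that $\mathbb P(Z>z)\le G(a)$. Under Assumption 2.1, inequalities (a) and (b) hold for all $r\ge0$. If Assumption 2.2 also holds and $G(a)<\varepsilon_0$, then for all $r\ge0$,*
$$\mathbb P(Z>z+r)\le\mathbb P(S>a+r). \tag{c}$$

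**Corollary 2.3.** *Let $Z$ and $S$ be given by (1.1), for i.i.d. variables $\eta_i$, and suppose that $\mathbb P(Z>z)\le G(a)$. In each case below, (a) and (b) hold at every level.*

1. *If $-\eta_i$ is exponential, then (c) holds at every level.*
2. *If $\eta_i$ is $p$-stable and totally skewed to the left, $1<p<2$, then (c) holds whenever $G(a)\le0.06$.*
3. *If $\eta_i$ is Pareto on the left, $1<p<2$, and $m\ge2$, then (c) holds whenever $G(a)\le\varepsilon(p)$, where $\varepsilon(p)>0$ depends only on $p$. For $m\ge m_0(p)$, the level $0.06$ is admissible.*

Case 1 says that a minimum of sums of at most $m$ standard exponential variables has the law of a nondecreasing 1-Lipschitz function of a Gamma$(m)$ variable. This holds however many sums there are and however they overlap. It covers assignment costs, minimal spanning trees, and passage times along paths of at most $m$ edges.

**Remark 2.4** *(Scope).* The side of the jumps matters. If $S$ is standard exponential and $Z$ is the maximum of two independent copies, then $\mathbb P(Z>z)=2e^{-z}-e^{-2z}$, and both (a) and (c) fail at every level.

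We do not prove (c) for general $f$ in Theorem 2.1, or above the level $\varepsilon_0$. We also use the multiplier structure, so the arbitrary classes of functions of an i.i.d. sample treated in [11] are not covered.

## 3. Proof

The proof has five steps.

1. We describe the shape of some compound Poisson laws on $\mathbb N$.
2. We prove a maximum principle for integer-valued noises.
3. We deduce lattice versions of (a) and (c).
4. We pass to the limit, which gives Theorem 2.2 and Corollary 2.3.
5. We prove Theorem 2.1 by a second maximum principle.

### Step 1: Shape of the reference laws

For a nonnegative sequence $\kappa=(\kappa_j)_{j\ge1}$ with $\sum\kappa_j/j<\infty$, let $\mathrm{CP}(\kappa)$ be the law with generating function $\exp\sum_j\frac{\kappa_j}j(z^j-1)$. Its masses $q_n$ satisfy
$$nq_n=\sum_{j\ge1}\kappa_jq_{n-j},\qquad q_n:=0\text{ for }n<0. \tag{3.1}$$
The next lemma is a lattice form of an argument of Yamazato [21]; see also [16].

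**Lemma 3.1.** *Let $(q_n)_{n\ge0}$ be positive and satisfy (3.1), with $\kappa$ nonincreasing. No summability is assumed. Put $\rho_n:=q_{n-1}/q_n$.*

(i) *If $q_0\le\dots\le q_M$, then $\rho_0\le\dots\le\rho_M\le1$.*

(ii) *If $\kappa_j\ge1$ for all $j$, then the hypothesis of (i) holds for every $M$.*

*Proof.* Subtracting two consecutive instances of (3.1) gives
$$(n+1)\Big(\frac{q_{n+1}}{q_n}-1\Big)=\kappa_1-1-\sum_{j\ge1}(\kappa_j-\kappa_{j+1})\frac{q_{n-j}}{q_n}. \tag{3.2}$$
We have $\rho_0=0\le\rho_1$. Suppose $\rho_0\le\dots\le\rho_n$ with $1\le n<M$. Then $q_{n-j}/q_n\ge q_{n-1-j}/q_{n-1}$ for all $j$, so (3.2) gives $(n+1)(\rho_{n+1}^{-1}-1)\le n(\rho_n^{-1}-1)$. Since $\rho_n\le1$, we get $\rho_{n+1}\ge\rho_n$. This proves (i).

If $q_0\le\dots\le q_n$, the right-hand side of (3.2) is at least $\kappa_{n+1}-1$. This proves (ii) by induction. $\square$

### Step 2: A maximum principle on the lattice

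Fix weights $w_1,\dots,w_N>0$ and a finite family $\mathcal C$ of subsets of $\{1,\dots,N\}$ with $w(C):=\sum_{i\in C}w_i\le1$. Let the $X_i$ be independent with laws $\mathrm{CP}(w_i\kappa)$, and put $X(C):=\sum_{i\in C}X_i$.

To treat tails and integrated tails together, we add a coordinate $X_0$ governed by a measure $\pi$. This measure is either the Dirac mass at 0 or the counting measure on $\mathbb N$. Write $\mathbf P:=\pi\otimes\mathbb P$, and define the finite quantities
$$u(t):=\mathbf P\big(X_0+X(C)\le t_C\text{ for some }C\in\mathcal C\big),\qquad t\in\mathbb Z^{\mathcal C}.$$
Let $q_n$ be the masses of $\pi*\mathrm{CP}(\kappa)$, assumed positive for $n\ge0$, and let $F(n):=\sum_{j\le n}q_j$. Let $\Theta$ be the piecewise linear function with $\Theta(0)=0$ and $\Theta(F(n))=F(n-1)$. Its slope on $[F(n-1),F(n)]$ is $\rho_n$. With $\mathbf 1:=(1,\dots,1)$, we want to prove
$$u(t-\mathbf 1)\le\Theta(u(t)). \tag{3.3}$$

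We let the noise grow, by setting $\kappa_j^{(s)}:=\kappa^{(0)}_j+sjk_j$ for $0\le s\le1$, where $k_j\ge0$ and $\sum k_j<\infty$. An index $s$ refers to $\kappa^{(s)}$.

**Lemma 3.2.** *Fix $t^*\in\mathbb Z^{\mathcal C}$ and $M\in\mathbb N$. Suppose that, for every $s\in[0,1]$,*
$$\rho^{(s)}_0\le\dots\le\rho^{(s)}_M,\qquad\rho_M^{(s)}k_{j+1}\le k_j\ \ (j\ge1),\qquad u_s(t^*)\le F_s(M). \tag{3.4}$$
*If (3.3) holds for all $t\le t^*$ at $s=0$, then it holds for all $t\le t^*$ at $s=1$.*

*Proof.* Let $\mathbf e_i\in\mathbb Z^{\mathcal C}$ have coordinates $1_{\{i\in C\}}$. Denoting derivatives in $s$ by a dot, we have
$$\dot u_s(t)=\sum_iw_i\sum_jk_j\big(u_s(t-j\mathbf e_i)-u_s(t)\big),\qquad\dot F_s(n)=\sum_jk_j\big(F_s(n-j)-F_s(n)\big). \tag{3.5}$$
On $[0,F_s(M)]$, the function $\Theta_s$ is convex, so it is the maximum of its affine pieces $L_{s,0},\dots,L_{s,M}$. Put
$$D(s):=\max_{t\le t^*}\ \min_{0\le n\le M}\big[u_s(t-\mathbf 1)-L_{s,n}(u_s(t))\big].$$
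All negative values of a coordinate $t_C$ have the same effect. The maximum therefore involves finitely many functions, and $D$ is continuous. Since $D(0)\le0$, it suffices to show that the upper right derivative of $D$ is nonpositive wherever $D>0$. For this, it is enough to find, for each maximizing $t$, a minimizing $n$ whose bracket has a nonpositive derivative.

Fix such $s$ and $t$, and drop $s$ from the notation. As $D>0$, we have $u(t)>0$. Write $u(t)=(1-\lambda)F(n-1)+\lambda F(n)$ with $0\le n\le M$ and $0<\lambda\le1$. Set
$$v_j:=(1-\lambda)F(n-1-j)+\lambda F(n-j),\qquad\rho:=\rho_n.$$
Then $v_{j+1}=\Theta(v_j)$, $v_0>v_1$ and $u(t-\mathbf 1)=v_1+D$. Differentiate the identity $L_{s,n}(v_0)=v_1$ with $n$ and $\lambda$ fixed. This gives
$$\dot L_{s,n}(v_0)=R:=\sum_jk_j\big[v_{j+1}-v_1-\rho(v_j-v_0)\big],$$
and $R\ge0$ by convexity.

Now fix $i$, and put
$$A_j:=u(t-j\mathbf e_i),\qquad B_j:=u(t-\mathbf 1-j\mathbf e_i)-D,\qquad\beta_i:=\frac{v_0-A_1}{v_0-v_1}.$$
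Thus $A_0=v_0$ and $B_0=v_1$. The definition of $D$ gives $B_j\le\Theta(A_j)$.

Let $W'$ be the minimum of $X_0+X(C)-t_C$ over the sets containing $i$, and $W''$ the minimum over the other sets, with $\min\varnothing=+\infty$. Then
$$A_{j+1}-B_j=D+\mathbf P(W''=0,\ W'\ge-j).$$
This quantity is nonnegative and nondecreasing in $j$. In particular, $0\le\beta_i\le1$.

Also $v_0-A_1=\mathbf P(W'=0,\ W''\ge1)$. On this event the overall minimum is 0, and every minimizing set contains $i$. Since $w(C)\le1$,
$$\sum_iw_i\beta_i\le\frac{u(t)-u(t-\mathbf 1)}{v_0-v_1}\le1. \tag{3.6}$$

We compare $A_j$ and $B_j$ with
$$\bar A_j:=(1-\beta_i)v_0+\beta_iv_j,\qquad\bar B_j:=(1-\beta_i)v_1+\beta_iv_{j+1}.$$
Put $d_j:=A_j-\bar A_j$, so that $d_1=0$. We have two bounds on $B_j-\bar B_j$.

- Since $A_{j+1}-B_j\ge A_1-B_0=\bar A_{j+1}-\bar B_j$, we have $B_j-\bar B_j\le d_{j+1}$.
- By convexity, $\bar B_j\ge\Theta(\bar A_j)$. Since $\Theta$ is nondecreasing and $\rho$-Lipschitz on $[0,v_0]$, we have $B_j-\bar B_j\le\rho(d_j)_+$.

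Together they give $B_j-\bar B_j\le\rho(d_j)_+-(d_{j+1})_-$, that is,
$$(B_j-\rho A_j)-(\bar B_j-\rho\bar A_j)\le\rho(d_j)_--(d_{j+1})_-. \tag{3.7}$$
Multiply by $k_j$ and sum over $j\ge1$. The right-hand side becomes $\sum_j(\rho k_{j+1}-k_j)(d_{j+1})_-$, which is nonpositive by (3.4). Hence
$$\sum_jk_j\big[B_j-B_0-\rho(A_j-A_0)\big]\le\beta_iR.$$
By (3.5) and (3.6), the derivative of the bracket is at most $(\sum_iw_i\beta_i-1)R\le0$. $\square$

For tails, the starting point of the evolution is the geometric law.

**Lemma 3.3.** *If $\pi$ is the Dirac mass and $\kappa_j=\gamma^j$ with $0<\gamma<1$, then (3.3) holds for all $t$.*

*Proof.* Here $1-F(n)=\gamma^{n+1}$ and $\Theta(v)=(1-(1-v)/\gamma)_+$. If all $t_C$ are negative, both sides of (3.3) vanish. Otherwise, choose $C_0$ with $t_{C_0}\ge0$. Add an independent variable $X_*$ with law $\mathrm{CP}((1-w(C_0))\kappa)$, so that $Y:=X_*+X(C_0)$ is geometric.

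The summands of $Y$ are Poisson variables with independent gamma intensities of a common scale. The proportions of these intensities are independent of their sum. The summands can therefore be realized as the color counts among the first $Y$ terms of a random sequence of colors independent of $Y$.

Condition on this sequence and on $(X_i)_{i\notin C_0}$. Then $\min_C(X(C)-t_C)=\chi(Y)$, where $\chi(0)\le0$ and the increments of $\chi$ are 0 or 1. Hence
$$\mathbb P(\chi(Y)\ge1)\le\mathbb P(Y\ge1,\ \chi(Y-1)\ge0)=\gamma\,\mathbb P(\chi(Y)\ge0).$$
Averaging gives $1-u(t)\le\gamma(1-u(t-\mathbf 1))$, which implies (3.3). $\square$

### Step 3: Comparison inequalities on the lattice

**Proposition 3.4.** *Let $\kappa$ be nonincreasing with $\kappa_1>0$. Let $V$ have law $\mathrm{CP}(\kappa)$, and let $W:=\min_C(X(C)-t^*_C)$. Let $\alpha\in\mathbb Z$ satisfy $\mathbb P(W\le0)<\mathbb P(V\le\alpha)$, and let $l\in\mathbb N$.*

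(i) *We have $\mathbb E[(1-l-W)_+]\le\mathbb E[(\alpha+1-l-V)_+]$.*

(ii) *If, for some $\gamma\in\,]0,1[$, the sequence $\gamma^{-j}\kappa_j$ is nonincreasing and bounded below by 1, then*
$$\mathbb P(W\le-l)\le\mathbb P(V\le\alpha-l). \tag{3.8}$$

(iii) *Suppose that $\kappa_j=\kappa_j^\circ+jk_j$, where $\kappa^\circ$ satisfies the condition in (ii), and $k$ is nonnegative and nonincreasing with sum $K$. Let $V^\circ$ have law $\mathrm{CP}(\kappa^\circ)$ and mode $M$. Then (3.8) holds provided that $\mathbb P(W\le0)\le e^{-K}\,\mathbb P(V^\circ\le M)$.*

*Proof.* If (3.3) holds for all $t\le t^*$, iterating it gives
$$u(t^*)\le F(\alpha)\ \Longrightarrow\ u(t^*-l\mathbf 1)\le F(\alpha-l). \tag{3.9}$$

(i) Take $\pi$ to be the counting measure, $\kappa^{(0)}=0$ and $k_j=\kappa_j/j$. At $s=0$, we have $u(t)=(1+\max_Ct_C)_+$ and $\Theta(v)=(v-1)_+$, so (3.3) is an equality. The masses $q^{(s)}$ satisfy (3.1) with coefficients $1+s\kappa_j$. Lemma 3.1 thus gives the first two conditions of (3.4) for every $M$. The third holds once $F_1(M)\ge u_0(t^*)$, because $u_s$ and $F_s$ are nonincreasing in $s$. So Lemma 3.2 applies.

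At $s=1$, the function $v-\Theta(v)$ is nondecreasing. Its value at $F(\alpha)$ is $q_\alpha=\mathbb P(V\le\alpha)$. By (3.3), its value at $u(t^*)$ is at most $u(t^*)-u(t^*-\mathbf 1)=\mathbb P(W\le0)$, which is strictly smaller. Thus $u(t^*)\le F(\alpha)$, and (3.9) is the claim.

(ii) Take $\pi$ to be the Dirac mass, $\kappa_j^{(0)}=\gamma^j$ and $k_j=(\kappa_j-\gamma^j)/j$. Then $k_{j+1}\le\gamma k_j$. Lemma 3.1, applied to $\gamma^{-n}q_n^{(s)}$, shows that $\rho_n^{(s)}$ is nondecreasing in $n$ and at most $1/\gamma$. We have $u_1(t^*)<1$, and both noises charge every point of $\mathbb N^N$, so $u_0(t^*)<1$. Choose $M$ with $F_1(M)\ge u_0(t^*)$, and apply Lemma 3.3, Lemma 3.2 and (3.9).

(iii) Take $\pi$ to be the Dirac mass and $\kappa^{(0)}=\kappa^\circ$. By the proof of (ii), $q^{(0)}$ is log-concave, hence nondecreasing up to $M$. Convolution with a law on $\mathbb N$ preserves the latter property. Each $\kappa^{(s)}$ is nonincreasing, being a convex combination of $\kappa^\circ$ and $\kappa$. Lemma 3.1 (i) therefore gives the first two conditions of (3.4).

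Between times $s$ and 1, a given set $C$ receives no jump with probability at least $e^{-(1-s)K}$. Applying this to a set that is optimal at time $s$ gives $u_1(t^*)\ge e^{-(1-s)K}u_s(t^*)$. Similarly, $F_s(M)\ge e^{-sK}F_0(M)$. Hence
$$u_s(t^*)\le e^{(1-s)K}u_1(t^*)\le e^{-sK}F_0(M)\le F_s(M).$$
The proof of (ii) gives (3.3) at $s=0$. Lemma 3.2 and (3.9) conclude the proof. $\square$

### Step 4: Proofs of Theorem 2.2 and Corollary 2.3

**Discretization.** The hypothesis passes to subclasses, so by monotone convergence we may assume that $\mathcal C$ is finite. The atoms of positive measure that it generates give independent variables $\xi_1,\dots,\xi_N$ with weights $w_i$.

For small $\delta>0$, take $\kappa_j:=\kappa(\delta j)$. By monotonicity,
$$\frac{\kappa_j}j\big((\delta j)^2\wedge1\big)\le3\int_{\delta(j-1)}^{\delta j}(y^2\wedge1)\frac{\kappa(y)}y\,dy. \tag{3.10}$$
The Riemann sums in the Lévy–Khintchine formula therefore converge. Put $\tau_\delta:=\tau+\delta\sum_{\delta j\le1}\kappa_j$, where $\tau$ is the drift of $S$. As $\delta\to0$, we have, in law,
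$$S_\delta:=\tau_\delta-\delta V\to S,\qquad w_i\tau_\delta-\delta X_i\to\xi_i.$$
Inequality (3.10) also gives $\sup_\delta\mathbb E[e^{S_\delta}]<\infty$.

The law of $S$ has no atoms, and its support is an interval unbounded below [14, Theorems 27.4 and 24.10]. By the proof of Proposition 3.4 (i), the sequence $\mathbb P(V\le n)$ is log-concave. In the limit,
$$G\text{ is log-concave under Assumption 2.1.} \tag{3.11}$$

**Proof of (a).** The case $G(a)=0$ is trivial, so assume $G(a)>0$. Take $z'>z$ and $a'<a$, and set
$$t_C^*:=\Big\lfloor\frac{b_C-z'+w(C)\tau_\delta}\delta\Big\rfloor,\qquad\alpha:=\Big\lfloor\frac{\tau_\delta-a'}\delta\Big\rfloor,\qquad l:=\Big\lfloor\frac r\delta\Big\rfloor.$$
Then $-\delta W\to Z-z'$ in law, and
$$\limsup\mathbb P(W\le0)\le\mathbb P(Z\ge z')\le G(a)<G(a')=\lim\mathbb P(V\le\alpha).$$
Thus Proposition 3.4 applies for small $\delta$. Multiply its inequality (i) by $\delta$. Fatou's lemma on the left and uniform integrability on the right give $\mathbb E[(Z-z'-r)_+]\le H(a'+r)$. Now let $z'\downarrow z$ and $a'\uparrow a$.

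**Proof of (b).** We use the log-concavity argument of Pinelis [12]. Put $x:=a+r$. If $G(x)=0$, then (a) gives (b). Otherwise, by (3.11), there is $\lambda\ge0$ such that $G(y)\le G(x)e^{-\lambda(y-x)}$ for all $y$. If $\lambda r\le1$, then $\mathbb P(Z>z+r)\le G(a)\le eG(x)$. If $\lambda r>1$, Markov's inequality and (a) give
$$\mathbb P(Z>z+r)\le\lambda H(x-1/\lambda)\le eG(x).$$

**Proof of (c).** The same passage to the limit turns (3.8) into (c), so it suffices to prove (3.8) for small $\delta$. We have
$$\kappa(y)=\kappa^\circ(y)+yk(y),\qquad k(y):=\int_0^\theta e^{-xy}U(x)\,dx.$$
The function $k$ is nonincreasing, with integral $\Lambda$. This integral is finite because $k(y)\le\min(\theta,\kappa(y)/y)$.

Put $\kappa_j^\circ:=\kappa^\circ(\delta j)$, $k_j:=\delta k(\delta j)$ and $\gamma:=e^{-\theta\delta}$. Then $K\le\Lambda$, and $\gamma^{-j}\kappa_j^\circ$ is nonincreasing and at least $U(\theta)\ge1$. If $\Lambda=0$, Proposition 3.4 (ii) applies. If $\Lambda>0$, we have $y_0>0$ because $\varepsilon_0>0$. Proposition 3.4 (iii) then applies for small $\delta$ once we show that
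$$\liminf_{\delta\to0}\mathbb P(V^\circ\le M)\ge\frac1e\,\frac{\theta y_0}{1+\theta y_0}. \tag{3.12}$$

Let $q$ and $F$ refer to $V^\circ$. Define an integer variable $T\ge1$ by $\mathbb P(T>j)=q_{M-j}/q_M$, so that $\mathbb E[T]=F(M)/q_M$. Summation by parts and (3.2) at $n=M$ give
$$\mathbb E[\kappa^\circ(\delta T)]=\sum_{j\ge1}(\kappa_j^\circ-\kappa^\circ_{j+1})\,\mathbb P(T\le j)\le1.$$
Since $\kappa^\circ$ is convex, Jensen's inequality gives $\delta\,\mathbb E[T]\ge y_0$, that is, $q_M\le\delta F(M)/y_0$.

Next, $\kappa_j^\circ-\kappa_{j+1}^\circ\ge(1-\gamma)\kappa_j^\circ$ and $\mathbb E[V^\circ]=\sum_j\kappa_j^\circ$. By (3.1),
$$\mathbb E[V^\circ]-M=\sum_{j\ge1}\kappa_j^\circ\,\mathbb P(T\le j)\le\frac1{1-\gamma}.$$
Finally, $F$ is log-concave because $q$ is, and $F(V^\circ)$ is stochastically larger than a uniform variable. Jensen's inequality gives $\log F(\lceil\mathbb E[V^\circ]\rceil)\ge\mathbb E[\log F(V^\circ)]\ge-1$. Combining these three bounds,
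$$\frac1e\le F(M)+q_M\Big(1+\frac1{1-\gamma}\Big)\le F(M)\Big[1+\frac\delta{y_0}\Big(1+\frac1{1-\gamma}\Big)\Big].$$
The last bracket tends to $1+1/(\theta y_0)$. This proves (3.12) and Theorem 2.2. $\square$

**Proof of Corollary 2.3.** Take $\mu$ to be the counting measure divided by $m$. In case 1, $U$ has a single jump, of size $m$, so $\Lambda=0$.

In case 2, $U(x)=(x/\theta)^p$ and $\Lambda=1/p$. Moreover,
$$\kappa^\circ(y/\theta)=y\int_1^\infty e^{-xy}U(\theta x)\,dx\ge e^{-y}(1+1/y).$$
The right-hand side exceeds 1 at $y=4/5$. Hence $\theta y_0\ge4/5$ and $\varepsilon_0\ge4/(9e^2)>0.06$.

In case 3, we may take $c=1$. The variable $-\eta_1-1$ has tail $(1+y)^{-p}$. By Thorin's theorem [19], it is infinitely divisible, and its function $\kappa$ is the Laplace transform of a nondecreasing function $U_1$. Its own Laplace transform is $\exp(-\int\log(1+\lambda/x)\,dU_1(x))$, and is equivalent to $p/\lambda$ at infinity. So $U_1(\infty)=1$.

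For a subexponential infinitely divisible law on $[0,\infty[$, the tail of the Lévy measure is equivalent to the tail of the law [6]. The monotone density theorem and Karamata's Tauberian theorem then give $U_1(x)\sim x^p/\Gamma(p)$ as $x\to0$.

For $S$, we have $U=mU_1$, so $\varepsilon_0>0$ for each $m\ge2$. As $m\to\infty$, we have $U(\theta x)\to x^p$ and $\Lambda\to1/p$. Fatou's lemma and the calculation of case 2 give $\liminf\varepsilon_0>0.06$. Both assertions follow. $\square$

### Step 5: Proof of Theorem 2.1

The Lévy measure of $-S$ is now $\nu(dy):=y^{-1-p}\,dy/\Gamma(-p)$. The variable $S$ has a smooth density, positive on $\mathbb R$, with integrable derivatives.

Define $I$ on $[0,\infty[$ by $I(H(a))=G(a)$ and $I(0)=0$. Its derivative at $H(a)$ is $-G'(a)/G(a)>0$. By (3.11), $I$ is concave.

**Lemma 3.5.** *Let $\mathcal F$ be a finite family of nonzero vectors of $[0,\infty[^N$ with $\|f\|_p\le1$. Let $\xi=(\xi_1,\dots,\xi_N)$ have independent coordinates distributed as $S$. For $t\in\mathbb R^{\mathcal F}$, put $Z_t:=\max_f(t_f+\langle f,\xi\rangle)$. Then*
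$$\mathbb P(Z_t>0)\ge I\big(\mathbb E[(Z_t)_+]\big).$$

*Proof.* The variable $Z_t$ has no atoms. Hence the deficit $I(\mathbb E[(Z_t)_+])-\mathbb P(Z_t>0)$ extends continuously to $[-\infty,\infty[^{\mathcal F}$. It is at most $\mathbb P(Z_t\le0)$, which tends to 0 uniformly as $\max_ft_f\to\infty$.

Suppose that the deficit is positive somewhere. It then attains a positive maximum. Fix a maximizer $t$, discard the $f$ with $t_f=-\infty$, and write $Z:=Z_t=\zeta(\xi)$, where $\zeta(x):=\max_f(t_f+\langle f,x\rangle)$. Put
$$h:=\mathbb E[Z_+]=H(a),\qquad g:=\mathbb P(Z>0),\qquad\ell:=I'(h)>0.$$
The first relation defines $a$. Positivity of the deficit means that $g<G(a)$.

*The identity at the maximum.* Let $h_s(x):=\mathbb E[\zeta(x+s^{1/p}\xi)_+]$ and $g_s(x):=\mathbb P(\zeta(x+s^{1/p}\xi)>0)$. For $s>0$, these functions are smooth in $x$, with bounded first and second derivatives. With $(e_i)$ the canonical basis, both solve
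$$\partial_s\psi(x)=\sum_i\int_0^\infty\big[\psi(x-ye_i)-\psi(x)+y\,\partial_i\psi(x)\big]\,\nu(dy).$$
Changing $s$ or $x$ amounts, after rescaling, to changing $t$. Thus $I(s^{-1/p}h_s(x))-g_s(x)$ is maximal at $(s,x)=(1,0)$. At that point, $\partial_ig_s=\ell\,\partial_ih_s$ and $\partial_sg_s=\ell(\partial_sh_s-h/p)$. With
$$P_i(y):=g-g_1(-ye_i),\qquad Q_i(y):=h-h_1(-ye_i),$$
these conditions give $P_i'(0)=\ell Q_i'(0)$ and
$$\sum_i\int(P_i-\ell Q_i)\,d\nu=\frac{\ell h}p. \tag{3.13}$$

For a single copy of $S$, the deficit vanishes identically. The same computation, applied to $S-a$, therefore gives $\int(\bar P-\ell\bar Q)\,d\nu=\ell h/p$, where
$$\bar P(y):=G(a)-G(a+y),\qquad\bar Q(y):=H(a)-H(a+y).$$
Let $\beta_i:=Q_i'(0)/G(a)=\mathbb E[\partial_i\zeta(\xi);Z>0]/G(a)$. Since $\nabla\zeta\in\mathcal F$ almost everywhere, $\|\beta\|_p\le g/G(a)<1$. We shall prove that
$$\int(P_i-\ell Q_i)\,d\nu\le\beta_i^p\int(\bar P-\ell\bar Q)\,d\nu. \tag{3.14}$$
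Summing over $i$ then contradicts (3.13).

*Consequences of maximality.* For $0\le v\le h$, set $\phi(v):=I(h)-I(h-v)$. Both $\phi(v)$ and $\phi(v)-\ell v$ are nondecreasing. We have $\bar P=\phi(\bar Q)$, and maximality of the deficit gives $P_i\le\phi(Q_i)$.

Define
$$J(y):=\mathbb E[(y-Z)_+;Z>0],\qquad\bar J(y):=G(a)y-\bar Q(y).$$
Note that $h-\mathbb E[(Z-y)_+]=gy-J(y)$. Comparing the deficits at $t$ and at $t-y\mathbf 1$ gives
$$J'(y)=\mathbb P(0<Z\le y)\le\phi\big(gy-J(y)\big),$$
whereas $\bar J'(y)=\phi(G(a)y-\bar J(y))$. Since $g<G(a)$, we have $J'\le\bar J'$ wherever $J\ge\bar J$. Both functions vanish at 0, so $J\le\bar J$.

*Proof of (3.14).* The function $Q_i$ is concave and nondecreasing. If $\beta_i=0$, then $Q_i=0$ and $P_i=0$, and (3.14) is clear. Otherwise, set $P(y):=P_i(y/\beta_i)$ and $Q(y):=Q_i(y/\beta_i)$. By the scaling of $\nu$, we have to show that
$$\int(P-\ell Q)\,d\nu\le\int(\bar P-\ell\bar Q)\,d\nu.$$

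Let $Z^y:=\zeta(\xi-ye_i/\beta_i)$, which is convex and nonincreasing in $y$. The function $\chi(y):=Z_+-(Z^y)_+$ is concave and vanishes at 0. So $\chi-y\chi'\ge0$, where $\chi'$ is the right derivative. The event $E_y:=\{Z>0\ge Z^y\}$ has probability $P(y)$, and on this event $\chi-y\chi'=Z$. Taking expectations,
$$Q(y)-yQ'(y)\ge\mathbb E[Z;E_y]\ge yP(y)-J(y)\ge yP(y)-\bar J(y).$$
Direct calculation gives $\bar Q-y\bar Q'=y\bar P-\bar J$. Put $d(y):=(Q(y)-\bar Q(y))/y$, so that $d(0+)=0$. Subtracting the two relations gives
$$P(y)-\bar P(y)\le-y\,d'(y).$$
Where $d\le0$, we also have $P-\ell Q\le\phi(Q)-\ell Q\le\phi(\bar Q)-\ell\bar Q=\bar P-\ell\bar Q$. Combining the two cases, almost everywhere,
$$(P-\ell Q)-(\bar P-\ell\bar Q)\le-y\,(d_+)'. \tag{3.15}$$
Integrate against $y^{-1-p}\,dy$ over $[\epsilon,L]$. By parts, the right-hand side contributes
$$\epsilon^{-p}d_+(\epsilon)-L^{-p}d_+(L)-p\int_\epsilon^Ly^{-1-p}d_+(y)\,dy\ \le\ \epsilon^{-p}d_+(\epsilon).$$
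Finally, $P'(0)=\ell Q'(0)=\ell G(a)=\bar P'(0)$, so $P-\bar P=O(y^2)$. Hence $d'(y)$ is at most a constant times $y$, and $d_+(\epsilon)=O(\epsilon^2)$. Since $p<2$, letting $\epsilon\to0$ and $L\to\infty$ proves (3.14). $\square$

**End of the proof of Theorem 2.1.** By monotone convergence, we may assume that $\mathcal F$ is finite. The case where all its functions vanish is trivial. Otherwise, approximate them in $L^p(\mu)$ by nonzero nonnegative simple functions of norm at most 1. The corresponding maxima converge to $Z$ in $L^1$, and Lemma 3.5 applies to them. We obtain $\mathbb P(Z\ge x)\ge I(\mathbb E[(Z-x)_+])$ for all $x$. Taking right limits,
$$\mathbb P(Z>x)\ge I\big(\mathbb E[(Z-x)_+]\big)\qquad\text{for all }x\in\mathbb R.$$

Put $h(r):=\mathbb E[(Z-z-r)_+]$. The hypothesis $\mathbb P(Z>z)\le G(a)$ gives $h(0)\le H(a)$. Moreover, $h'\le-I(h)$ almost everywhere, so $(H^{-1}\circ h)'\ge1$ as long as $h>0$. Therefore $h(r)\le H(a+r)$, which is (a). Inequality (b) follows from (a) and (3.11), as in Step 4. $\square$
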